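# When do indirect experiments with many treatments give exact answers?

Claude

*Autonomous unpublished manuscript*

## Abstract

A trial with noncompliance will be called *exact* if its data determine the average effect of each treatment relative to every other, with no assumption about how subjects choose their treatments. Pearl (1995) exhibited an exact trial with two treatments and 50% crossover, and stated a sufficient condition for such cases. This paper shows how far the phenomenon extends to $k$ treatments and a response with $n$ levels. For trials with $k$ arms, we give a necessary and sufficient condition for exactness. With a binary response, the attendance tables that permit it are the doubly stochastic tables whose switching graph is reducible. If every treatment is taken in every arm, $k$ response levels are needed. Additional arms can compensate for a coarser response. When all treatments are equally attended in every arm, the least number of arms in an exact trial is $(n/(n-1))^k$, up to a factor polynomial in $k$.

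## 1. Introduction

When subjects may disregard their assignment, a randomized study ordinarily yields only bounds on the effect of a treatment. The episode of Dr. Pearson [13, Section 5] shows that the bounds can meet. Students are assigned at random to two schools and half of each group switches, so attendance is independent of assignment. Nevertheless, the data determine the pass rate that each school would achieve if everyone attended it.

Footnote 6 of [13] traces this outcome to two conditions. Switching is equally common in the two directions, and in at least one school a student's performance reveals his assignment. Three questions arise when there are more than two schools:

(1) What condition on the data is necessary and sufficient for all the effects to be determined?

(2) Which patterns of switching allow this with a pass/fail examination, and how much uncertainty must remain when students switch in all directions?

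(3) If attendance is equal in all schools whatever the encouragement, as it was for Dr. Pearson, how many different encouragements are needed?

Sharp bounds for a given data set are well understood. Balke and Pearl [2] derived them for binary variables, and Kitagawa [10] for two arms, two treatments and a general response. Song et al. [15] give the inequalities for arbitrary categorical variables, and Boushehrian et al. [5] study the size of the resulting formulas. Other work assumes a model of choice. Goff [7] characterizes the restrictions on choice that yield point identification, and Bai et al. [1] show that, under generalized monotonicity, an average effect is identified only if each of the two treatments compared is taken by everyone in some arm.

We impose no model of choice, and ask which data make the sharp bounds collapse. We answer the first two questions for trials with one arm per treatment, and the third up to a polynomial factor.

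## 2. Problem statement

Let the assignment $Z$ have $m$ values, called *arms*. Let the treatment received, $D$, have $k\ge2$ values. Let the response $Y$ have $n\ge2$ numerical levels, of which the lowest is 0 and the highest is 1. We use the model of [13]:

(1) $D=g(Z,U)$ and $Y=h(D,U)$, so that assignment acts on the response only through the treatment.

(2) $Z$ is independent of the latent factors $U$.

A subject is thus described by a *type* $(g,h)$, where $g$ maps arms to treatments and $h$ maps treatments to responses. A *population* is a distribution $Q$ on types. It is *compatible* with the data if

$$P(d,y\mid z)=Q\big(g(z)=d,\ h(d)=y\big)\quad\text{for all }z,d,y. \tag{1}$$

We take $P(d,y\mid z)$ as known, and use the word *trial* for data that have at least one compatible population.

The mean response under treatment $d$ is $\mu_d=E[h(d)]$. The *sharp bounds* on a quantity are its extreme values over compatible populations. A trial is *exact* if these bounds coincide for every difference $\mu_d-\mu_e$.

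Since $Q(h(d)=y)\ge\max_zP(d,y\mid z)$, we always have

$$L_d\le\mu_d\le L_d+w_d, \tag{2}$$

where

$$L_d=\sum_y y\max_zP(d,y\mid z),\qquad w_d=1-\sum_y\max_zP(d,y\mid z).$$

These are the *natural bounds* of [13, Eq. (19)], in their form for a response with several levels [10,11].

The *attendance table* is the matrix $M_{zd}=P(d\mid z)$. Its rows sum to one. It is *doubly stochastic* if its columns do too, which for two schools means equal switching in the two directions. A trial has *equal attendance* if $M_{zd}=1/k$ throughout.

Two distinct arms $z,z'$ *overlap at* $d$ if $P(d,y\mid z)$ and $P(d,y\mid z')$ are both positive for some $y$. Treatment $d$ is *revealing* if no two arms overlap at it.

## 3. Summary of results

An exact trial needs at least $k$ arms (Appendix A). We begin with the usual design, in which $m=k$.

Call a map $g$ from arms to treatments *supported* if $M_{z,g(z)}>0$ for every $z$. The *substitution graph* has the treatments as its vertices. It has an arrow $e\to d$ if some supported map omits $e$, sends to $d$ two arms that overlap there, and uses every other treatment once. The graph can be computed in polynomial time by testing for perfect matchings.

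**Theorem 1.** *A trial with $k$ arms and $k$ treatments is exact if and only if its attendance table is doubly stochastic and its substitution graph has no directed cycle. In that case,*

$$Q(h(d)=y)=\sum_zP(d,y\mid z). \tag{3}$$

**Corollary 1.** *An exact trial with $k$ arms and $k$ treatments has at least one revealing treatment. If all $M_{zd}$ are positive, such a trial is exact if and only if $M$ is doubly stochastic and at least $k-1$ treatments are revealing. This requires $n\ge k$.*

For $k=2$, the corollary says that the two conditions in Pearl's footnote are also necessary. That case can be recovered from the formulas in [2,10].

With a binary response and three or more schools, some directions of switching must therefore be absent. To say which, let $M$ be doubly stochastic and number the arms so that $M_{zz}>0$ for every $z$. (Birkhoff's theorem makes this possible.) The *switching graph* has an arc from $z$ to $d\ne z$ whenever $M_{zd}>0$.

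Start with each vertex in a block of its own. If a block is entered by arcs from exactly one other block, merge it into that block. The graph is *reducible* if merging can be continued until no arc joins two blocks. This is the reducibility of program flow graphs studied by Hecht and Ullman [9], applied to each component with a free choice of initial vertex.

**Theorem 2.** *A $k\times k$ attendance table with positive diagonal belongs to some exact trial with a binary response if and only if it is doubly stochastic and its switching graph is reducible.*

If every switch that occurs also occurs in reverse, merging amounts to deleting leaves. The graph is then reducible precisely when it is a forest.

The next result measures the uncertainty that remains when switching occurs in all directions.

**Theorem 3.** *Suppose that a trial has a $k\times k$ doubly stochastic attendance table with all entries at least $\gamma>0$, and that $n<k$. Then the sharp bounds on every $\mu_d$, and on every difference $\mu_d-\mu_e$ with $e\ne d$, have width at least*

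$$(k-n)\gamma/3. \tag{4}$$

*For every $\gamma\le1/k$, there is such a trial in which the bounds on each $\mu_d$ have width at most $(k-n)\gamma$.*

We now allow any number of arms. Let $m(k,n)$ be the least number of arms in an exact trial with equal attendance, $k$ treatments and $n$ response levels. Corollary 1 gives $m(k,n)=k$ if and only if $n\ge k$.

**Theorem 4.** *Consider trials with equal attendance.*

*(a) If $n\le k-2$ and*

$$m\le\Big(\frac1n-\frac1{k-1}\Big)\Big(\frac n{n-1}\Big)^{k-1}, \tag{5}$$

*then, whatever responses are observed, the natural bounds on each $\mu_d$ are sharp. The sharp bounds on each $\mu_d$, and on each difference of two of them, have width at least $1-n/k$.*

*(b) If $k\ge192\,n\ln k$, there is a trial with*

$$m\le\Big\lceil 2nk\ln n\,\Big(\frac n{n-1}\Big)^{k}\Big\rceil \tag{6}$$

*whose data determine the entire joint distribution of $h(1),\dots,h(k)$.*

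*(c) Uniformly over $k,n\ge2$,*

$$\ln m(k,n)=k\ln\frac n{n-1}+O(\ln k). \tag{7}$$

Under equal attendance, then, polynomially many arms can give exact answers if and only if $n$ is at least of order $k/\ln k$.

Parts (a) and (b) also show how far the natural bounds can be improved in this setting. Below the threshold (5), they cannot be improved at all. With a polynomial factor more arms, as in (b), there are data for which they cover more than 99% of the response scale while the sharp bounds are single points.

## 4. Example 1: three schools on one road

Schools $A$, $B$ and $C$ lie along a road, and students switch only to a neighboring school.

| Assigned to | Attend $A$ | Attend $B$ | Attend $C$ |
|---|---|---|---|
| $A$ | 2/3, all pass | 1/3, half pass | 0 |
| $B$ | 1/3, all fail | 1/3, half pass | 1/3, all fail |
| $C$ | 0 | 1/3, half pass | 2/3, all pass |

For school $B$, neither attendance nor performance varies with the assignment. The natural bounds give only $1/6\le\mu_B\le5/6$.

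The other two schools supply what is missing. No student would attend $A$ under two different assignments, since he would have to both pass and fail there. The column for $A$ sums to one, so each student would attend $A$ under exactly one assignment. The same holds for $C$. Each student therefore attends $B$ under the one remaining assignment, and the three groups seen in $B$ together represent the whole population. Hence

$$\mu_A=2/3,\qquad\mu_B=1/2,\qquad\mu_C=2/3.$$

Now move a fraction $\gamma$, with $0<\gamma\le1/3$, of those assigned to $A$ from school $A$ to school $C$, and likewise in reverse. The table is still doubly stochastic, but the switching graph is a triangle. By Theorem 3, every pass rate is now uncertain by at least $\gamma/3$, whatever the examination results may be.

## 5. Example 2: equal attendance in $k$ schools

Suppose that there are $k$ equally numerous kinds of students, and that kind $i$ would pass in school $i$ and nowhere else. Provide one arm for each binary word $c$ of length $k$ whose number of zeros is not one. For each such word, choose a permutation $\pi$ whose fixed points are the positions of the ones. In arm $c$, kind $i$ attends school $\pi(i)$.

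The analyst sees equal attendance in every arm. In arm $c$, everyone in school $d$ obtains the result $c_d$.

These observations determine the distribution of the responses. A student's vector $h$ must agree with the word of each arm in at least one position, namely the school he attends in that arm. Thus $h$ cannot be the complement of any of these words, so it contains exactly one pass. In the arm $c=11\cdots1$, every student who would pass only in school $i$ must attend school $i$. Each kind therefore has probability at most $1/k$, and hence exactly $1/k$. We conclude that

$$m(k,2)\le2^k-k. \tag{8}$$

This is within a constant factor of the lower bound (5) for large $k$. With twenty equally attended schools and a pass/fail examination, about 1.05 million arms can give exact answers. With 234,000 arms or fewer, the sharp bounds on every pass rate have width at least 0.9.

## 6. Can a single extra arm help?

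It can, if attendance is allowed to be unequal. Take the $k$ kinds of students in Example 2 and add a kind that fails everywhere. Give each kind probability $1/(k+1)$.

In arm $d$, for $1\le d\le k$, everyone attends school $d$ except kind $d$, who choose a school uniformly at random. In an additional arm, each kind $d$ attends school $d$, and those who fail everywhere choose at random.

Every school is attended in every arm. Yet $P(d,0\mid z)=k/(k+1)$ in arm $d$, and $P(d,1\mid z)=1/(k+1)$ in the additional arm, so $w_d=0$ in Eq. (2). Thus Corollary 1 needs its restriction to $k$ arms, and Theorem 4 needs a restriction on attendance.

## 7. Concluding remarks

The two conditions in Pearl's footnote generalize differently. Equal switching becomes double stochasticity. The requirement of one revealing school becomes the absence of cycles in the substitution graph, which can force all schools but one to be revealing. A pass/fail examination sufficed for Dr. Pearson because it had only two assignments to tell apart.

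These results concern identification and make no allowance for sampling error. They also concern the determination of all effects together, and a single comparison may be determined in a trial that is not exact. Finally, we have not determined the polynomial factor in Eq. (7). Doing so would give the precise number of response levels needed for a specified polynomial number of arms.

## Appendix A. Proof of Theorem 1 and Corollary 1

For a type $(g,h)$, let $N_d$ be the number of arms that $g$ sends to $d$. In every compatible population,

$$E[N_d]=\sum_zM_{zd}. \tag{9}$$

**Lemma 1.** *If some compatible population has $Q(N_d=0)=a$, the sharp bounds on $\mu_d$, and on $\mu_d-\mu_e$ for each $e\ne d$, have width at least $a$.*

*Proof.* For subjects with $N_d=0$, set $h(d)$ first to 0 and then to 1. The data and the other means do not change, while $\mu_d$ changes by $a$. ∎

In an exact trial, therefore, every $N_d\ge1$ almost surely. Since $\sum_dN_d=m$, this requires $m\ge k$.

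Birkhoff's theorem [3] states that a doubly stochastic matrix is a mixture of permutation matrices. In particular, each positive entry lies on a supported permutation. The next lemma combines this theorem with Pearl's observation [14] that a one-to-one choice map leaves the responses unconstrained.

**Lemma 2.** *Let $m=k$. Let $R(d,y\mid z)$ be a nonnegative table such that the matrix $\sum_yR(d,y\mid z)$ has all row and column sums equal to $\lambda$. Then $R$ is generated, as in Eq. (1), by a measure on types of total mass $\lambda$.*

*Proof.* The case $\lambda=0$ is trivial, and otherwise we may scale to $\lambda=1$. Draw a permutation $g$ from a Birkhoff mixture. Each treatment $d$ equals $g(z)$ for exactly one $z$. Draw $h(d)$ with probabilities proportional to $R(d,\cdot\mid z)$. ∎

*Necessity in Theorem 1.* If the trial is exact, then $N_d\ge1$ and $\sum_dN_d=k$ give $N_d=1$. By Eq. (9), $M$ is doubly stochastic.

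Suppose that the substitution graph has a directed cycle of length $r$. For each arrow, take a map $g$ that witnesses it, and choose $h$ so that $P(g(z),h(g(z))\mid z)>0$ for every $z$. This is possible because $g$ is supported and its two arms with a common treatment overlap there.

Give each of these $r$ types a mass $\varepsilon>0$ so small that their joint contribution exceeds no cell of $P$. Each treatment on the cycle is omitted by one map and repeated by one map. The remaining table therefore has all row and column sums equal to $1-r\varepsilon$, and Lemma 2 completes a compatible population. Some of its subjects omit a treatment, so by Lemma 1 the trial is not exact.

*Sufficiency.* Let $M$ be doubly stochastic and let $Q$ be compatible. Put

$$W=\{d:Q(N_d=0)>0\}.$$

We show that each $d\in W$ receives an arrow from a member of $W$.

Since $E[N_d]=1$, some type $(g,h)$ of positive probability has $g(z_0)=g(z_1)=d$ for two distinct arms. The map $g$ is supported, and these arms overlap at $d$. Take a supported permutation $\pi$ with $\pi(z_0)=d$, and put $d_1=\pi(z_1)$. As long as $d_j$ is in the range of $g$, choose $z_{j+1}$ with $g(z_{j+1})=d_j$ and put $d_{j+1}=\pi(z_{j+1})$.

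If $z_0,\dots,z_j$ are distinct, then so are $d,d_1,\dots,d_j$. The map $g$ sends these arms into $\{d,d_1,\dots,d_{j-1}\}$, so $z_{j+1}$ is a new arm. The process must therefore stop, at a treatment $d_\ell$ omitted by $g$. In particular, $d_\ell\in W$.

Consider the map that equals $g$ on $z_1,\dots,z_\ell$ and equals $\pi$ elsewhere. It is supported, sends $z_0$ and $z_1$ to $d$, omits $d_\ell$, and uses every other treatment once. Thus $d_\ell\to d$.

If there is no directed cycle, $W$ must be empty. Then every $N_d=1$ almost surely, and summing Eq. (1) over $z$ gives Eq. (3). ∎

*Proof of Corollary 1.* Let $M$ be doubly stochastic, and suppose that $z,z'$ overlap at $d$. Take a supported permutation that sends $z$ to $d$, and redirect $z'$ to $d$. This produces an arrow into $d$. Hence the revealing treatments are precisely those with no incoming arrow, and an acyclic graph has at least one.

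If all $M_{zd}>0$, a treatment that is not revealing receives an arrow from every other treatment. The graph is then acyclic if and only if at most one treatment fails to be revealing. At a revealing treatment, the $k$ arms occupy disjoint nonempty sets of levels, so $n\ge k$. ∎

## Appendix B. Proof of Theorem 2

We identify arm $d$ and treatment $d$ with the same vertex. Give each block a *head*: a single vertex is its own head, and when $X$ is merged into $X'$, the head of $X'$ is retained. Merging preserves two properties:

(i) Every arc that enters a block from outside ends at its head.

(ii) Every vertex of a block can be reached from its head by a directed path inside the block.

*Sufficiency.* Fix a sequence of merges that leaves no arcs between blocks. When a block $X$ with head $d$ is merged into $X'$, let the response observed at $d$ be 1 in the arms of $X$ and 0 in all other arms. At the final heads, let the response be 0. These data are compatible by Lemma 2.

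We show by induction on the merges that, in every compatible population, $N_e=1$ almost surely for each vertex $e$ that is no longer a head. Suppose that this holds at some stage, and fix a subject. By (i), the $|X|-1$ non-heads of a block $X$ are taken only under arms of $X$. Each is taken once, so exactly one arm of each block sends the subject to a head.

Let the next merge be of $X$, with head $d$, into $X'$. Only arms of $X$ and $X'$ can lead to $d$, and at most one from each does so. They cannot both do so, because the responses would disagree. Thus $N_d\le1$, and Eq. (9) gives $N_d=1$.

At the end, no arc leaves any block, so the one remaining arm of each block leads to its own head. Every $N_d$ equals 1, and Eq. (3) follows.

*Necessity.* Consider an exact trial with a binary response. By Theorem 1, $M$ is doubly stochastic. Merge until no further merge is possible. Let $W$ be the set of heads entered from other blocks, and suppose that $W$ is nonempty.

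For a block $X$ and a head $d$, put

$$M^*_{Xd}=\sum_{z\in X}M_{zd}.$$

The columns of $M^*$ sum to one. By (i), row $X$ sums to $|X|-(|X|-1)=1$. So $M^*$ is doubly stochastic.

Take $d\in W$. Since its block cannot be merged, $d$ is entered from at least two other blocks. Counting arm $d$ itself, there are three arms, in three different blocks, under which $d$ is attended. The response is binary, so two of them, $z\in X$ and $z'\in X'$, overlap at $d$.

Choose a bijection $\pi$ from blocks to heads, supported by $M^*$, with $\pi(X)=d$. Put $e=\pi(X')\ne d$. Both $M^*_{X'e}$ and $M^*_{X'd}$ are positive, so $0<M^*_{X'e}<1$. Column $e$ therefore has two positive entries, and $e\in W$.

Select one *exit arm* in each block. In $X$ and $X'$, select $z$ and $z'$ and send both to $d$. In any other block $B$, select an arm under which $\pi(B)$ is attended, and send it there. Within each block, use (ii) to take a simple path from the head to the exit arm. Send each arm on this path, other than the last, to the next vertex. Send every arm off the path to its own treatment.

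The resulting map is supported, repeats $d$, omits $e$, and uses every other treatment once. Thus each member of $W$ receives an arrow from $W$ in the substitution graph. This gives a directed cycle, contrary to Theorem 1. ∎

## Appendix C. Proof of Theorem 3

Fix $d$, and note that $k\ge3$. For every arm $z$ and treatment $f$, draw a label $c_{zf}$ from $P(y\mid f,z)$, independently. At each treatment, the $k$ arms carry at most $n$ different labels. We can therefore select $q=\lceil(k-n)/2\rceil$ disjoint pairs of arms with equal labels there.

Given the labels, construct two kinds of subjects. For each kind, choose $e\ne d$ uniformly.

- A subject of the first kind chooses one of the $q$ pairs at $e$ uniformly, and takes $e$ under both arms.
- A subject of the second kind chooses one of the $q$ pairs at $d$ uniformly, and takes $d$ under both arms.

In both cases, the remaining $k-2$ arms are matched uniformly at random with the treatments other than $d$ and $e$. Set $h(g(z))=c_{z,g(z)}$. This is consistent because paired arms have equal labels.

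Conditionally on the labels, add the probabilities of $g(z)=f$ for the two kinds. For $f=d$, the sum is at most $1/q$. For $f\ne d$, it is at most $1/(k-1)+2/(k-2)$. Since $n\ge2$, both quantities are at most $3/(k-n)$.

Give each kind mass $\varepsilon=(k-n)\gamma/3$. Their joint contribution to the cell $(f,y\mid z)$ is at most

$$\gamma P(y\mid f,z)\le P(f,y\mid z).$$

Their attendance table has all row sums equal to $2\varepsilon$. Its column sums are also $2\varepsilon$, because the first kind repeats $e$ and omits $d$, while the second does the reverse. Lemma 2 completes a compatible population. The first kind has $N_d=0$, so Lemma 1 gives Eq. (4).

For the last assertion, let $M_{zd}=\gamma$ off the diagonal. At treatment $d$, give arm $d$ and $n-2$ other arms one level each, and let the remaining $k-n+1$ arms share the last level. These data are compatible by Lemma 2, and $w_d=(k-n)\gamma$. ∎

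## Appendix D. Proof of Theorem 4

Write $\theta=1-1/n$. A *word* is a vector of response levels indexed by the treatments. We use two standard results.

- *Hall's theorem, in weighted form* [6]. Two distributions on the sides of a finite bipartite graph can be coupled along its edges if every set on one side has probability at most that of its neighborhood. For uniform distributions on sides of equal size, there is then a perfect matching.
- *Chernoff's bounds* [12]. A sum of independent indicators with mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. It is at least $3\lambda/2$ with probability at most $e^{-\lambda/12}$.

### D.1. The lower bound

The following lemma is a quantitative relative of the results on the untestability of continuous treatments [4,8,14].

**Lemma 3.** *If $n<j$ and $m\theta^j\le1/n-1/j$, every table with $m$ arms, $j$ equally attended treatments and $n$ levels has a compatible population.*

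*Proof.* Every such table is a mixture of tables in which each arm $z$ has a word $c^z$, with $P(d,c^z_d\mid z)=1/j$. Compatible populations can be mixed, so it suffices to treat these tables.

Draw a word $h$ uniformly, conditioned on agreeing with every $c^z$ in at least one position. The conditioning event has probability at least $1-m\theta^j\ge\theta+1/j$.

Fix an arm $z$ and a set of $s\ge1$ treatments. The conditional probability that $h$ disagrees with $c^z$ throughout this set is at most

$$F(s)=\frac{\theta^s-\theta^j}{\theta+1/j}.$$

The function $F$ is convex, and $F(j)=0$. Also $F(1)\le1-1/j$, because

$$\Big(\theta+\frac1j\Big)\Big(1-\frac1j\Big)=\theta+\frac1j\Big(\frac1n-\frac1j\Big)\ge\theta.$$

Hence $F(s)\le1-s/j$ for $1\le s\le j$. So $h$ agrees with $c^z$ somewhere in the set with probability at least $s/j$.

By Hall's theorem, we can couple $h$ with a uniformly distributed treatment $g(z)$ such that $h(g(z))=c^z_{g(z)}$. Doing this for all arms, independently given $h$, produces the population. ∎

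To prove (a), fix $d$. Apply Lemma 3, with $j=k-1$, to the data conditioned on $D\ne d$. Give each subject in the resulting population an independent uniform variable $V\in[0,1)$.

Choose disjoint intervals $I_y\subset[0,1)$ of lengths $\max_zP(d,y\mid z)$. Their total length is at most $n/k$. Set $h(d)=y$ when $V\in I_y$. In arm $z$, the subject takes $d$ if $V$ lies in the initial part of some $I_y$ of length $P(d,y\mid z)$. Otherwise he takes the treatment supplied by Lemma 3.

In each arm, the event of taking $d$ has probability $1/k$ and is independent of the type supplied by the lemma. The construction therefore reproduces the data.

Subjects with $V$ outside all the intervals never take $d$. They have probability $w_d\ge1-n/k$. Setting their $h(d)$ to 0 or to 1 attains the two ends of Eq. (2), and Lemma 1 gives the assertion about differences. ∎

### D.2. The construction

We extend the argument of Example 2. We choose $k$ response vectors, and then choose arms that admit these vectors and exclude all others.

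Let $T$ be a list of $k$ words. For a word $c$ and a subset $S$ of $T$, put

$$\Gamma_c(S)=\{d:\ c_d=t_d\text{ for some }t\in S\}.$$

Call $c$ *admissible* if $|\Gamma_c(S)|\ge|S|$ for every $S$. By Hall's theorem, the members of $T$ can then be matched to the treatments so that each agrees with $c$ at its own treatment.

*Step 1: choosing $T$.* There is a list with the following properties:

(A) Any two members agree in at most $3k/(2n)$ positions.

(B) For every word $c$, we have $|\Gamma_c(S)|\ge|S|$ whenever $|S|>k/16$.

Draw the members independently and uniformly. Since $k/n\ge192\ln k$, property (A) fails with probability at most $k^2e^{-k/(12n)}\le k^{-14}$.

If (B) fails, there are $r>k/16$ members and $s=k+1-r$ positions, with a level specified at each position, such that none of these members takes any of the specified levels. For given $s$, the number of possible choices is at most

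$$\binom k{s-1}\binom ks n^s\le k^{3s}.$$

Each has probability $\theta^{rs}\le e^{-ks/(16n)}\le k^{-12s}$. The total probability that (A) or (B) fails is therefore at most $k^{-14}+\sum_{s\ge1}k^{-9s}<1$.

Fix such a list. By (A), any two members differ in at least $k/4>1$ positions.

*Step 2: excluding one word.* Fix a word $x\notin T$, and draw $c$ uniformly among the words that disagree with $x$ in every position. We claim that $c$ is admissible with probability at least $1/(2n)$.

The size of $\Gamma_c(S)$ is a sum of independent indicators, with mean

$$\lambda_S=\frac1{n-1}\sum_d\big|\{t_d:t\in S\}\setminus\{x_d\}\big|.$$

Suppose that $2\le r=|S|\le n$. At each position, the number of distinct levels in $S$ is at least $r$ minus the number of pairs that agree there. By (A),

$$(n-1)\lambda_S\ \ge\ k(r-1)-\binom r2\frac{3k}{2n}\ =\ k(r-1)\Big(1-\frac{3r}{4n}\Big)\ \ge\ \frac{kr}8.$$

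Let $t^*$ be a member of $T$ nearest to $x$. Every other member differs from $x$ in at least $k/8$ positions. Thus $\lambda_S\ge kr/(8n)$ for every set $S\ne\{t^*\}$ of size $r$ between 1 and $n$.

For each such set, the inequality

$$|\Gamma_c(S)|\ge\frac{kr}{16n} \tag{10}$$

fails with probability at most $e^{-kr/(64n)}\le k^{-3r}$. The probability that it fails for any of them is at most $\sum_{r\ge1}k^{-2r}\le2/k^2$.

Since $t^*\ne x$, the set $\Gamma_c(\{t^*\})$ is nonempty with probability at least $1/n$. With probability at least $1/n-2/k^2\ge1/(2n)$, it is nonempty and all the inequalities (10) hold.

In that event, Hall's condition holds for every $S$. For $|S|\le n$, it follows directly. For $n<|S|\le k/16$, apply Eq. (10) to a subset of size $n$. For larger sets, use (B). This proves the claim.

*Step 3: choosing the arms.* For each $x\notin T$, a uniformly drawn word is admissible and disagrees with $x$ everywhere with probability at least $p=\theta^k/(2n)$. We now use the usual random covering argument. Draw $\lceil(k\ln n)/p\rceil$ words independently and retain the admissible ones. For a given $x$, the probability that no retained word disagrees with it everywhere is at most $n^{-k}$. There are fewer than $n^k$ such $x$, so some draw excludes all of them.

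Make the retained words the arms. Their number satisfies Eq. (6). Let $h$ be uniform on $T$, and in arm $c$ let subjects choose according to a matching for $c$. The data are $P(d,c_d\mid c)=1/k$, so attendance is equal.

*Step 4: identification.* In any compatible population, $h$ agrees somewhere with the word of every arm. By Step 3, $h\in T$ almost surely.

Take $t\in T$ and change its first coordinate. The new word is not in $T$, so some arm $c$ disagrees with it everywhere. This word $c$ can agree with $t$ only in the first coordinate. All subjects with $h=t$ must therefore take the first treatment in arm $c$, and so $Q(h=t)\le1/k$. Since $T$ has $k$ members, equality holds for each. This proves (b). ∎

### D.3. The rate

If $n\le k-2$, part (a) gives $m(k,n)\ge\theta^{-k}/(2k^2)$. If $n\ge k-1$, then $\theta^{-k}\le8$. This proves the lower estimate in Eq. (7).

For the upper estimate, we first observe that an exact trial remains exact when unused levels are added to the scale. A subject with an unused level as $h(d)$ never takes $d$. If such subjects had positive probability, resetting their unused levels to 0 would give a compatible population on the original scale that contradicts Lemma 1. Hence $m(k,n)$ is nonincreasing in $n$.

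Put $n_0=\lfloor k/(192\ln k)\rfloor$. If $n\le n_0$, part (b) gives the estimate. If $n>n_0\ge2$, then

$$m(k,n)\le m(k,n_0)\le\big\lceil2k^3e^{k/(n_0-1)}\big\rceil=k^{O(1)}.$$

Only finitely many $k$ have $n_0<2$, and Eq. (8) covers them. This proves (c). ∎
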